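\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\fat}{fat}

\title{Littlestone Dimension Characterizes the Budget of\\ Prior-Free Contracts for Ranking and Labeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal needs the answers to many related binary queries, such as all pairwise comparisons of $n$ items. She hires a risk-neutral agent who privately pays for each answer he looks up. She knows a finite class that contains the ground truth. She does not know his prior, his costs or his other sources of information, and she cannot fine him. Call a contract \emph{$K$-reliable} if every best response errs on each query with probability at most the agent's cost for that query divided by $K$. We prove that the optimal budget of a $K$-reliable contract lies between $Kd/2$ and $100Kd$, where $d$ is the Littlestone dimension of the class. The upper bound verifies a single answer, and the lower bound allows unlimited verification. Our contract pays for counterexamples to an online learner that tolerates lies.

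We extend the contract in two directions. (1) For a crowd split into arbitrary unknown coalitions, the error guarantee holds in every Nash equilibrium, relative to the highest cost among the coalitions. This mechanism aborts with probability at most $\eta$ and multiplies the budget by $3\lceil\log_2(1/\eta)\rceil$. (2) When answers are noisy, the sequential fat-shattering dimension takes the place of $d$, up to a change of scale and factors that depend only on the target accuracy and confidence.
\end{abstract}

\section{Introduction}

Search engines, peer grading platforms and developers of language models all buy human judgments. The questions they ask are numerous, but the answers are related. For instance, the $\binom n2$ comparisons among $n$ items come from one ranking. The buyer, or \emph{principal}, cannot see how much work went into the answers, and she can afford to check very few of them.

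Frangias, Lin, Vitercik and Zampetakis~\cite{FLVZ} posed crowdsourced ranking as a problem in contract design. Their mechanism verifies $O(\log s)$ preselected comparisons and recovers the ranking from $s$ agents. They show that it is worth using when a comparison costs the principal $\Omega(\sqrt n\log n)$ times what it costs an agent. Their agents make one choice between working and answering at random, do not collude, and have a known success rate. They ask what can be done when these assumptions are dropped.

We study the general question behind theirs: \emph{what must a principal who knows nothing about her agents pay for reliable answers, and how much must she verify?} Our agents may work adaptively, stop at any time, use private information and lie. We ask that they treat an error on any one query as if it cost them $K$. Checking a uniformly random query and paying for a correct answer achieves this, but the reward must be $K$ times the number of queries. We show that the number of queries can be replaced by the Littlestone dimension~\cite{Lit} of the class of possible ground truths, and that this is optimal up to a constant for every class. This dimension is $O(n\log n)$ for rankings, $O(k\log n)$ for rankings by a linear function of $k$ features, and $O(\log n)$ for a threshold on $n$ ordered items.

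\paragraph{Key challenges.}
A contract has to meet two requirements.
\begin{enumerate}[label=(\alph*)]
\item Wherever the agent stops, finding one more error, on any query, must be worth $K$ to him.\label{a}
\item The total payment must be small, even if he plants errors in order to collect rewards later.\label{b}
\end{enumerate}
To meet~\ref{a}, we let the agent submit a list of corrections to a public online learner, and we reward each true correction. To meet~\ref{b}, we choose a learner for which a list with $m$ false corrections has fewer than $5(d+m)$ entries. A false correction forfeits nine rewards, so long lists lose money. The agent therefore always leaves room for one more correction. His pay is a sum over the list, so verifying one random entry is enough.

\subsection{Our contributions}

Throughout, agents are risk-neutral, payments are nonnegative, and the ground truth lies in a known finite class.
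\begin{enumerate}
\item \textbf{The optimal budget.} For every binary class of Littlestone dimension $d$, there is a $K$-reliable contract with one verification and budget $100Kd$. Every $K$-reliable contract has budget at least $Kd/2$ (Theorem~\ref{thm:main}). Further verification thus saves at most a constant factor. It does matter that verification depends on the report: for rankings, $v$ preselected comparisons force a budget of $K\binom n2/v$.
\item \textbf{Exact recovery.} Suppose that the agent has a uniform prior and no side information, and that a balanced query always exists. Then the same contract recovers the ground truth exactly, at a constant multiple of the cost of the necessary work (Corollary~\ref{cor:exact}). This covers sorting from any known partial order.
\item \textbf{Collusion.} We divide the list among $s$ agents who form arbitrary unknown coalitions. With one verification, every Nash equilibrium satisfies the per-query guarantee, measured against the costs of the coalition that moves last, unless the mechanism aborts. An abort probability of $\eta$ costs a factor $3\lceil\log_2(1/\eta)\rceil$ in the budget (Theorem~\ref{thm:crowd}).
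\item \textbf{Noisy answers.} When both parties see only random samples, as in the Bradley--Terry model, we bound the budget from above and below by the sequential fat-shattering dimension, at two nearby scales and up to factors that depend on the accuracy and confidence. The principal samples only one query, $O(1/\epsilon^2)$ times for accuracy $\epsilon$ (Theorem~\ref{thm:noise}).
\end{enumerate}

\subsection{Related work}

\paragraph{Contracts with verification.}
The closest works are~\cite{FLVZ} and that of Azar and Micali~\cite{AM}. The latter show that a principal who learns a single coordinate of a costly input can incentivize an agent to evaluate a continuous function of it, when the input distribution is public. We have no public prior, and we determine the budget in terms of the class. Other ways to save on verification include hierarchies of graders~\cite{dA} and adaptive inspection~\cite{Saig}. The mechanism of~\cite{FLVZ} has features that our crowd mechanism lacks: it runs in one round, tolerates agents whose effort fails, and returns the exact ranking with high probability.

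\paragraph{Paying for information.}
Scoring rules and robust contracts can motivate costly learning~\cite{Car,PW}. Hartline, Shan, Li and Wu~\cite{HSLW} design bounded scoring rules for many independent tasks, with a known prior, known costs and a fully observed state. They list private costs and prior-independence as open directions. Our model has both, with a different objective.

\paragraph{Bounties and markets.}
Paying people to improve a public predictor is an established idea. It appears in market scoring rules~\cite{Han}, whose link to online learning is known~\cite{CV}, in collaborative prediction~\cite{AF}, and in bounties for model errors~\cite{AIP,GKR}. In particular, Globus-Harris, Kearns and Roth~\cite{GKR} bound total payouts by the progress that each accepted improvement makes. These mechanisms evaluate every submission against outcomes or held-out data. Ours accepts every submission and checks at most one.

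\paragraph{Online learning with lies.}
The Littlestone dimension characterizes mistake-bounded learning~\cite{Lit}, and its finiteness characterizes private learning~\cite{ABLMM}. Our learners are not new. They combine Littlestone's optimal algorithm, or its real-valued version~\cite{RST}, with weighted majority~\cite{LW}, using the splitting technique of~\cite{CFHW,AL}. Alon, Moran and Moran~\cite{AMM} study sorting from possibly false counterexamples, without incentives. To our knowledge, the characterization of contract budgets by these dimensions is new.

\section{A single agent with unknown disutilities}\label{sec:single}

Section~\ref{sec:model} gives the model. Sections~\ref{sec:alg} and~\ref{sec:agent} construct the contract, Section~\ref{sec:lower} gives lower bounds, and Section~\ref{sec:principal} states the main theorem. Complete proofs appear in Appendix~\ref{app:single}.

\subsection{Model and notation}\label{sec:model}

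There is a finite set $Q$ of \emph{queries} and a publicly known class $X\subseteq\{0,1\}^Q$ with $|X|\ge2$. The \emph{ground truth} $x\in X$ gives the answer $x(e)$ to each query $e$. In ranking, $Q$ is the set of pairs of $n$ items and $X$ is the set of total orders.

An \emph{agent} is described by a finite probability space that carries $x$ and finitely many random variables, called \emph{signals}. Observing a signal causes him a fixed nonnegative disutility. Each answer $x(e)$ is a signal, with disutility $\psi_e>0$. The other signals are arbitrary, and free ones represent what he already knows. The principal knows none of these data.

A \emph{contract} consists of a finite set of reports, a prediction $y_r\in\{0,1\}^Q$ for each report $r$, and a verification and payment rule. The parties move in this order:
\begin{enumerate}
\item The principal commits to a contract.
\item The agent adaptively observes signals of his choice and then sends a report $r$.
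\item The principal learns $x(e)$ for some queries $e$, possibly chosen at random. She pays an amount in $[0,B]$ and outputs $y_r$.
\end{enumerate}
We call $B$ the \emph{budget} and write $w(r,x)$ for the expected payment. A \emph{best response} maximizes the expected payment minus the expected total disutility. A deterministic best response always exists, and its utility is nonnegative.

\begin{definition}
For $K>0$, a contract is \emph{$K$-reliable} if for every agent, every best response and every $e\in Q$,
\[
\Prob[y_r(e)\ne x(e)]\le \psi_e/K .
\]
\end{definition}

For example, if all disutilities are at most $\psi$, then $K=\psi/\delta$ makes each answer correct with probability at least $1-\delta$.

\begin{definition}[\cite{Lit}]
Consider a complete binary tree whose internal nodes are labeled by queries. A set $V\subseteq X$ \emph{shatters} the tree if for each leaf $b$ there is an $x_b\in V$ that answers $0$ wherever the path to $b$ turns left and $1$ wherever it turns right. The \emph{Littlestone dimension} $\Ldim(V)$ is the largest depth of a tree shattered by $V$, with $\Ldim(\emptyset)=-1$.
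\end{definition}

We write $d=\Ldim(X)$, so $1\le d\le\log_2|X|$. Appendix~\ref{app:notation} collects the notation.

\subsection{Prediction algorithm}\label{sec:alg}

A report will be a list $\ell=(e_1,\dots,e_T)$ of queries, called \emph{challenges}. Algorithm~\ref{alg:predict} turns it into a prediction $y_\ell$. Challenge $e_t$ asserts that the prediction computed from the earlier challenges is wrong on $e_t$. We call it \emph{valid} for $x$ if
\[
x(e_t)\ne y_{(e_1,\dots,e_{t-1})}(e_t).
\]
Appending a challenge does not change the validity of the earlier ones.

The algorithm keeps a weighted family of nonempty subsets of $X$. Let $V_{e,a}=\{x\in V:x(e)=a\}$. On query $e$, a set $V$ \emph{votes} for the answer $a$ that maximizes $\Ldim(V_{e,a})$. All ties are broken toward $0$. When a set's vote is challenged, the set splits into a copy that believes the challenge and a copy that ignores it.

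\begin{algorithm}[ht]
\caption{\textsc{Predict}$(e_1,\dots,e_T)$}\label{alg:predict}
\begin{algorithmic}[1]
\State Start with the family $\mathcal F$ that contains only $X$, with weight $1$
\For{$t=1,\dots,T$}
\State Let $a$ be the weighted majority vote of $\mathcal F$ on $e_t$
\State Replace each $V\in\mathcal F$ that voted $a$ by $V$ and $V_{e_t,1-a}$, each with a quarter of its weight
\State Discard empty sets
\EndFor
\State \Return the weighted majority vote of $\mathcal F$ on every query
\end{algorithmic}
\end{algorithm}

If $\ell$ has length $T$ and $m$ of its challenges are invalid for $x$, its \emph{score} is
\[
S(\ell,x)=T-10m .
\]
Thus a valid challenge scores $1$ and an invalid one scores $-9$. The next lemma is a standard mistake bound (compare~\cite{AL}), which we prove for completeness.

\begin{lemma}\label{lem:learn}
For every list $\ell$ and every $x\in X$, we have $T<5(d+m)$. Consequently $S(\ell,x)<10d-T$.
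\end{lemma}

\subsection{Agent's incentives}\label{sec:agent}

The contract \textsc{Challenge}$(K)$ offers $L=10d$ slots. The agent submits a list $\ell$ of length $T\le L$, which fills the first $T$ slots, and the principal outputs $y_\ell$. She draws one slot uniformly at random, verifies its query if it has one, and pays
\begin{equation}\label{eq:pay}
\begin{cases}
10KL&\text{if the slot holds a valid challenge,}\\
9KL&\text{if the slot is empty,}\\
0&\text{if the slot holds an invalid challenge.}
\end{cases}
\end{equation}
The expected payment is therefore
\begin{equation}\label{eq:w}
w(\ell,x)=9KL+K\,S(\ell,x).
\end{equation}

\begin{lemma}\label{lem:agent}
Fix any agent and any best response to \textsc{Challenge}$(K)$. Conditioned on everything he has observed and on the list $\ell$ he submits, $y_\ell(e)\ne x(e)$ has probability at most $\psi_e/K$ for every $e\in Q$.
\end{lemma}
\begin{proof}[Proof sketch]
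A full list has a negative score for every ground truth, so the agent leaves a slot empty. He could look up $x(e)$ and use that slot if the prediction is wrong. Since he does not, the expected reward is at most the disutility.
\end{proof}

\begin{remark}
We do not claim that the list is truthful. The proof also does not need the agent to solve his full optimization problem. It uses only that he gains nothing from withdrawing his list, or from looking up one more answer and challenging it if it was mispredicted.
\end{remark}

\subsection{Lower bounds on the budget}\label{sec:lower}

\begin{lemma}\label{lem:lower}
Every $K$-reliable contract has budget at least $Kd/2$, however many queries it verifies.
\end{lemma}
\begin{proof}[Proof sketch]
Each node of a shattered tree defines an agent who knows the path to that node and for whom the next answer is a fair coin. Learning that answer must raise his expected payment by $K/2$. These increases add up along the tree.
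\end{proof}

Our contract chooses what to verify after it sees the report. The next lemma shows that preselected verification, as in~\cite{FLVZ}, is much more expensive in our model.

\begin{lemma}\label{lem:gold}
Let $X$ be the class of rankings of $n$ items. Suppose that a contract verifies a secret random set of at most $v$ pairs, drawn independently of the report and the ground truth. If it is $K$-reliable, then its budget is at least $K\binom n2/v$.
\end{lemma}

\subsection{Principal's incentives}\label{sec:principal}

Lemmas~\ref{lem:agent} and~\ref{lem:lower} together give our main result.

\begin{theorem}\label{thm:main}
Let $X\subseteq\{0,1\}^Q$ be a finite class of Littlestone dimension $d\ge1$, and let $K>0$. Then:
\begin{enumerate}
\item \textsc{Challenge}$(K)$ verifies at most one query and has budget $100Kd$.
\item \textsc{Challenge}$(K)$ is $K$-reliable.
\item Every $K$-reliable contract has budget at least $Kd/2$, even with unlimited verification.
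\end{enumerate}
\end{theorem}

\begin{remark}[Known and equal disutilities]\label{rem:equal}
The dimension still governs the budget if all queries have the same known disutility $\psi$ and only the prior is unknown. Error at most $\delta<1/2$ on every query then costs at most $100\psi d/\delta$. By Lemma~\ref{lem:entropy} below, it costs at least $(1-h(\delta))\psi d$, where $h$ is the binary entropy in bits. The factor $1/\delta$ is needed in the worst case: for every $d$ and $\delta\le1/16$, some class of dimension $d$ requires budget $\psi d/(128\delta)$.
\end{remark}

For some classes the per-query guarantee forces exact recovery. Call $X$ \emph{$\beta$-balanced} if the following holds for every set $V$ with $|V|\ge2$ that is obtained from $X$ by fixing the answers to some queries: there is a query $e$ with $|V_{e,0}|,|V_{e,1}|\ge\beta|V|$.

\begin{corollary}\label{cor:exact}
Let $X$ be $\beta$-balanced. Suppose that the agent's prior is uniform, his only signals are the answers to queries, and $\psi_e\le\psi$ for all $e$. Then:
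\begin{enumerate}
\item If $K>\psi/\beta$, every best response to \textsc{Challenge}$(K)$ has $y_\ell=x$ with probability one. Hence budget $200\psi\log_2|X|/\beta$ suffices for exact recovery.
\item If $\psi_e=\psi$ for all $e$, every contract that induces exact recovery has budget at least $\psi\log_2|X|$.
\item If $X$ is the set of linear extensions of a partial order and the queries are comparisons, budget $400\psi\log_2|X|$ suffices.
\end{enumerate}
\end{corollary}

A principal with per-comparison disutility $\bar\psi$ needs at least $\bar\psi\log_2 n!$ in expectation to sort alone. Hiring an agent as in Corollary~\ref{cor:exact} costs her at most $\bar\psi+400\psi\log_2n!$. For $n\ge3$, she gains once $\bar\psi/\psi$ exceeds an absolute constant.

\begin{remark}[Running time]
Algorithm~\ref{alg:predict} is not efficient in general. However, Lemma~\ref{lem:agent} holds for any deterministic learner and any $L$ such that every list of length $L$ has more than $L/10$ invalid challenges. Suppose that a deterministic forecaster with values in $[0,1]$ has regret below $2L/5$ against $X$ over $L$ rounds of absolute loss. Round its forecasts, and feed it the answers that the challenges assert. It loses at least $L/2$ on a full list while $x$ loses $m$, so $m>L/10$. Thus an efficient forecaster with this regret gives an efficient $K$-reliable contract with budget $10KL$.
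\end{remark}

\section{Agents who collude}\label{sec:crowd}

We now spread the work over a crowd whose members may cooperate in ways the principal cannot see. Complete proofs appear in Appendix~\ref{app:crowd}.

\subsection{Model and notation}

There are $s$ agents, partitioned into \emph{coalitions}. The partition is arbitrary and unknown to the principal. Each coalition pools its information and payments and acts as one risk-neutral player.

The coalitions share a finite probability space, which the principal does not know. Each has its own signals and disutilities, and coalition $C$ can learn $x(e)$ at disutility $\psi^C_e>0$. When one of its members has to move, a coalition may first observe signals in private. The moves themselves are public. The resulting game is finite, so it has a Nash equilibrium in mixed strategies.

\subsection{Allocation of slots}

Algorithm~\ref{alg:crowd} deals the slots out to the agents. With several coalitions a list can fill up, because the coalition that fills it need not bear the losses from the invalid challenges on it. We therefore use longer lists and restart the learner whenever a list is full.

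\begin{algorithm}[ht]
\caption{\textsc{CrowdChallenge}$(K,J)$}\label{alg:crowd}
\begin{algorithmic}[1]
\State Create $J$ epochs of $30d$ slots each, and assign the $L=30dJ$ slots to the agents in rotation
\For{$j=1,\dots,J$}
\State Let $\ell$ be the empty list
\For{each slot of epoch $j$, in order}
\State The owner of the slot either appends a challenge to $\ell$ or \emph{closes}
\If{he closes} output $y_\ell$ and go to line~\ref{line:pay}
\EndIf
\EndFor
\EndFor
\State Announce an abort, with no prediction
\State Draw one of the $L$ slots uniformly, and pay its owner according to~\eqref{eq:pay}\label{line:pay}
\end{algorithmic}
\end{algorithm}

The closing slot and all later slots count as empty, and validity is judged within each epoch. A coalition's expected payment is thus a constant plus $K$ times the total score of its own challenges.

\subsection{Agents' incentives}

An equilibrium may involve lies, signaling and threats. We do not need to describe it, because a coalition that closes gives up all future scores, so it has nothing to lose by making one more valid challenge.

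\begin{lemma}\label{lem:close}
Fix a Nash equilibrium and a public history of positive probability that ends with coalition $C$ closing. Conditioned on this history, $y_\ell(e)\ne x(e)$ has probability at most $\psi^C_e/K$ for every $e$.
\end{lemma}

\begin{lemma}\label{lem:abort}
In every Nash equilibrium, the mechanism aborts with probability at most $2^{-J}$.
\end{lemma}
\begin{proof}[Proof sketch]
At the start of an epoch, each coalition can secure a future score of zero by closing. The expected future score of the whole crowd is therefore nonnegative. By Lemma~\ref{lem:learn}, filling the epoch makes that score very negative, so this happens at most half the time.
\end{proof}

\subsection{Principal's incentives}

\begin{theorem}\label{thm:crowd}
Let $\eta\in(0,1)$, $J=\lceil\log_2(1/\eta)\rceil$ and $L=30dJ$. For every partition into coalitions and every Nash equilibrium of \textsc{CrowdChallenge}$(K,J)$:
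\begin{enumerate}
\item The principal verifies at most one query and pays at most $300KdJ$ in total.
\item The mechanism aborts with probability at most $\eta$.
\item Conditioned on any output, each query $e$ is answered incorrectly with probability at most $\max_C\psi^C_e/K$.
\item The expected disutility of each coalition is at most $K\lceil L/s\rceil$ per member.
\item If $X$ is a class of rankings and all $\psi^C_e<K/3$, then every output is a total order.
\end{enumerate}
\end{theorem}

For ranking with a common disutility $\psi$, fix $\delta<1/3$ and $\eta$, and set $K=\psi/\delta$. The principal pays $O(\psi n\log n)$. Unless the mechanism aborts, she receives a total order in which each pair is correct with probability at least $1-\delta$. Each coalition performs $O(1+(n\log n)/s)$ comparisons per member in expectation.

\begin{remark}
With one verification, each agent's pay is a lottery. The principal can instead verify one random slot per agent and replace $L$ in~\eqref{eq:pay} by the number of slots he owns. Expected payments and equilibria stay the same, and nobody receives more than $10K\lceil L/s\rceil$.
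\end{remark}

\section{Agents with noisy answers}\label{sec:noise}

Human comparisons are often random, including those of the principal. We return to a single agent and allow this noise. Complete proofs appear in Appendix~\ref{app:noise}.

\subsection{Model and notation}

Now $X$ is a finite subset of $[0,1]^Q$. A \emph{sample} of query $e$ is a Bernoulli variable with mean $x(e)$, independent of everything else given $x$. In place of exact answers, the agent may draw any number of samples at disutility $\psi>0$ each. He may also have other signals, as before. The principal verifies by sampling too.

Each report $r$ determines a forecast $y_r\in\mathbb R^Q$. A strategy is \emph{$(\epsilon,\delta)$-accurate} if $\Prob[|y_r(e)-x(e)|>\epsilon]\le\delta$ for every $e$. Best responses exist by standard optimal stopping theory, since payments are bounded and samples have positive disutility.

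\begin{definition}[\cite{RST}]
Label each internal node of a complete binary tree by a pair $(e,u)\in Q\times\mathbb R$. A set $V$ \emph{$\gamma$-shatters} the tree if for each leaf $b$ some $x_b\in V$ has $x_b(e)\le u-\gamma$ wherever the path to $b$ turns left and $x_b(e)\ge u+\gamma$ wherever it turns right. The \emph{sequential fat-shattering dimension} $\fat_\gamma(V)$ is the largest depth of such a tree, with $\fat_\gamma(\emptyset)=-1$.
\end{definition}

Fix $\epsilon\in(0,1)$ and $\delta\in(0,1/2)$, and let $D=\max\{1,\fat_{\epsilon/4}(X)\}$.

\subsection{Payment function}

A challenge is now a pair $(e,\sigma)$ with $\sigma\in\{-1,1\}$. If $y$ is the forecast computed from the earlier challenges, then $(e,\sigma)$ is \emph{valid} for $x$ when $\sigma\cdot(x(e)-y(e))>\epsilon/4$.

\begin{lemma}\label{lem:fat}
There is a deterministic rule $\ell\mapsto y_\ell$ such that, for every $x\in X$, a list with $T$ challenges of which $m$ are invalid has $T<5(D+m)$.
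\end{lemma}

The contract \textsc{NoisyChallenge} uses this rule with the parameters
\[
L=10D,\qquad v=\lceil100/\epsilon^2\rceil,\qquad N=\lceil 8\ln(84/\delta)/\epsilon^2\rceil,\qquad K=4\psi N/\delta .
\]
The agent submits at most $L$ challenges, and the principal draws one of the $L$ slots uniformly. If it is empty, she pays $10KL$. If it holds a challenge $(e,\sigma)$ to the forecast $y$, she computes the mean $z$ of $v$ samples of $e$. She pays $11KL$ if $\sigma\cdot(z-y(e))>3\epsilon/8$, and nothing otherwise.

\begin{lemma}\label{lem:noisyagent}
For every agent, every best response to \textsc{NoisyChallenge} is $(\epsilon,\delta)$-accurate.
\end{lemma}

\subsection{Principal's incentives}

The proof of Lemma~\ref{lem:lower} uses unequal disutilities to keep the agent on a shattered tree. With equal disutilities he may leave the tree, so we track his information instead.

\begin{lemma}\label{lem:entropy}
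Consider a contract with unlimited verification. Suppose that for every prior on $X$, the agent who has only samples has an $(\epsilon,\delta)$-accurate best response. Then its budget is at least $(1-h(\delta))\,\psi\fat_\gamma(X)$ for every $\gamma>\epsilon$.
\end{lemma}

\begin{theorem}\label{thm:noise}
Let $X\subseteq[0,1]^Q$ be finite, $\epsilon\in(0,1)$ and $\delta\in(0,1/2)$. Then:
\begin{enumerate}
\item \textsc{NoisyChallenge} draws $O(1/\epsilon^2)$ samples of at most one query, and every best response of every agent is $(\epsilon,\delta)$-accurate.
\item Its budget is $O\bigl(\psi\max\{1,\fat_{\epsilon/4}(X)\}\log(1/\delta)/(\delta\epsilon^2)\bigr)$.
\item Every contract with this accuracy guarantee has budget at least $(1-h(\delta))\,\psi\fat_{2\epsilon}(X)$.
\end{enumerate}
\end{theorem}

As an example, let the items have feature vectors $\phi_i$ in the unit ball of $\mathbb R^k$. In the Bradley--Terry model, item $i$ beats item $j$ with probability $1/(1+\exp\langle\theta,\phi_j-\phi_i\rangle)$. Let $\theta$ range over any finite subset of the ball of radius $R$. Each probability is $\frac12$-Lipschitz in $\theta$, so the leaves of an $\epsilon/4$-shattered tree have parameters at least $\epsilon$ apart. A volume bound gives $\fat_{\epsilon/4}(X)\le k\log_2(1+2R/\epsilon)$. Our bounds on the budget and on verification are then independent of the number of items.

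\section{Conclusions and future directions}

For every finite binary class, the budget of a $K$-reliable contract is determined up to a constant by $K$ times the Littlestone dimension, and one verification attains it. The same design handles colluding agents and noisy answers.

Several questions remain open. Any agent can close our crowd mechanism, so its guarantee depends on the least able coalition. Can one tolerate arbitrary coalitions together with agents who cannot do the task at all? Can competing coalitions be made to return the exact ranking at total cost $O(\psi n\log n)$, with balanced workloads? Is there a polynomial-time $K$-reliable contract for ranking with budget $O(Kn\log n)$? Finally, we have not tried to close the gap between the constants $1/2$ and $100$.

\appendix

\section{Summary of notation}\label{app:notation}

\begin{center}
\begin{tabular}{l|l}
\textbf{Notation}&\textbf{Meaning}\\\hline
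$Q$, $X$, $x$&queries, class of possible ground truths, ground truth\\
$d$, $D$&$\Ldim(X)$ and $\max\{1,\fat_{\epsilon/4}(X)\}$\\
$\psi_e$, $\psi_e^C$&disutility of query $e$ to the agent and to coalition $C$\\
$K$&scale of the reward for a valid challenge\\
$B$, $w(r,x)$&budget, and expected payment for report $r$\\
$\ell$, $y_\ell$&list of challenges, and the prediction it determines\\
$T$, $m$, $S(\ell,x)$&length of the list, number of invalid challenges, score\\
$L$, $J$, $s$&numbers of slots, epochs and agents\\
$G(\nu)$&$\max_r\E_{x\sim\nu}[w(r,x)]$, the best expected payment at belief $\nu$
\end{tabular}
\end{center}

The function $G$ takes values in $[0,B]$. It is convex because it is a maximum of linear functions.

\section{Omitted proofs from Section~\ref{sec:single}}\label{app:single}

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
If a nonempty set $V$ votes $a$ on $e$, then
\begin{equation}\label{eq:drop}
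\Ldim(V_{e,1-a})<\Ldim(V).
\end{equation}
Otherwise both $V_{e,0}$ and $V_{e,1}$ would shatter trees of depth $\Ldim(V)$. Joining these under a root labeled $e$ would give a deeper tree shattered by $V$.

In each step, the sets that split carry at least half of the total weight, and each loses at least half of its weight. After $T$ steps the total weight is therefore at most $(3/4)^T$.

Now follow one member of the family, starting from $X$. When it splits, follow the restricted copy if the challenge is valid for $x$, and the unchanged copy otherwise. The followed set always contains $x$, so it is never discarded and its dimension is nonnegative. By~\eqref{eq:drop}, it splits on at most $d$ valid challenges. It also splits on at most $m$ invalid ones. Its final weight is at least $4^{-(d+m)}$. Since $4<(4/3)^5$ and $d\ge1$,
\[
(4/3)^T\le4^{d+m}<(4/3)^{5(d+m)} .
\]
Hence $T<5(d+m)$. This gives $10m>2T-10d$, so $S(\ell,x)=T-10m<10d-T$.
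\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:agent}]
Each slot is drawn with probability $1/L$, so $w(\ell,x)=K(10(T-m)+9(L-T))$, which is~\eqref{eq:w}.

Let $H$ be an event of positive probability that specifies the agent's observations and the list $\ell$ he then submits. No change to his behavior on $H$ can raise his conditional expected utility, since it would also raise his overall utility.

If $\ell$ had length $L=10d$, Lemma~\ref{lem:learn} would give $S(\ell,x)<0$ for all $x\in X$. The empty list has score $0$ and would be strictly better. So $\ell$ leaves a slot empty.

Fix $e$ and change his behavior on $H$ as follows. He observes $x(e)$. If it differs from $y_\ell(e)$, he submits $\ell$ with $e$ appended, and otherwise he submits $\ell$. An appended challenge is valid, and it leaves the scores of the earlier ones unchanged. His conditional expected utility thus rises by at least
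\[
K\,\Prob[y_\ell(e)\ne x(e)\mid H]-\psi_e .
\]
This quantity cannot be positive, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Fix a shattered tree of depth $d$ and a witness $x_b$ for each leaf $b$. For a node $\alpha$, let $\nu_\alpha$ be the uniform distribution on the witnesses of the leaves below $\alpha$. Suppose that $\alpha$ is internal, with query $e$ and children $\alpha0$ and $\alpha1$. Under $\nu_\alpha$, the answer $x(e)$ is a fair coin, and conditioning on $x(e)=a$ gives $\nu_{\alpha a}$.

Fix $c\in(0,K/2)$. Consider the agent with prior $\nu_\alpha$, no extra signals, $\psi_e=c$, and disutility $B+1$ for every other query. Take a deterministic best response. It never makes a query other than $e$, because stopping would be strictly better. If it made no query, it would err on $e$ with probability $1/2>c/K$, contrary to reliability. So it queries $e$, and this is at least as good as reporting immediately:
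\[
\tfrac12G(\nu_{\alpha0})+\tfrac12G(\nu_{\alpha1})-c\ \ge\ G(\nu_\alpha).
\]
The average of $G(\nu_\alpha)$ over a level of the tree therefore grows by at least $c$ from each level to the next. Since $0\le G\le B$, we get $B\ge cd$. Let $c$ tend to $K/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gold}]
Some pair $e$ is verified with probability at most $v/\binom n2$. Let $x$ be a ranking in which the two items of $e$ are adjacent, and let $x'$ swap them. These rankings differ only on $e$. So for every report $r$,
\[
|w(r,x)-w(r,x')|\le\Delta:=Bv\Big/\binom n2 .
\]
Let $M$ be the largest value of $w(r,x)$ or $w(r,x')$ over all reports.

Consider the agent whose prior is uniform on $\{x,x'\}$, who has no extra signals, and whose queries all have disutility $c\in(0,K/2)$. Without any query he can earn at least $M-\Delta/2$, by sending a report that attains $M$. By reliability, a deterministic best response makes a query, so its utility is at most $M-c$. Hence $\Delta\ge2c$. Let $c$ tend to $K/2$.
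\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The largest payment in~\eqref{eq:pay} is $10KL=100Kd$, and one answer determines whether a challenge is valid. This gives (1). Averaging Lemma~\ref{lem:agent} gives (2), and (3) is Lemma~\ref{lem:lower}.
\end{proof}

\begin{proof}[Proof of the claims in Remark~\ref{rem:equal}]
The upper bound is Theorem~\ref{thm:main} with $K=\psi/\delta$. For a binary class, a sample is an exact answer and $\fat_{1/2}(X)=d$. Lemma~\ref{lem:entropy} with $\epsilon=1/4$ and $\gamma=1/2$ then gives the lower bound for every class.

For the last claim, let $k=\lfloor1/(4\delta)\rfloor\ge4$. Let $X$ consist of the $d\times k$ binary matrices with exactly one $1$ in each row, with the entries as queries. Querying one entry per row shatters a tree of depth $d$. The queries on a path of a shattered tree are distinct, and the rightmost path needs every answer to be $1$, so $\Ldim(X)=d$.

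Take the uniform prior, and suppose that each entry is predicted with error at most $\delta$. Each row is then entirely correct with probability at least $3/4$. Fix a row, the contents of the other rows and the agent's coins, and let $t=\lfloor k/4\rfloor$. There are at most $t+1$ positions of the $1$ for which he makes at most $t$ queries in this row and predicts it correctly: at most $t$ where he finds the $1$, and one where he guesses it. Since $(t+1)/k\le1/2$, he makes more than $k/4$ queries in the row with probability at least $1/4$.

His expected disutility is thus at least $\psi dk/16\ge\psi d/(128\delta)$. A best response has nonnegative utility, so the budget is at least this large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
(1) When the agent stops, his posterior is uniform on the set $V$ of ground truths consistent with the answers he has seen. If $|V|\ge2$, there is a query on which either prediction errs with probability at least $\beta>\psi/K$. This contradicts Lemma~\ref{lem:agent}, so $V=\{x\}$. Each conditional error probability is now $0$ or $1$. It is at most $\psi/K<1$, so it is $0$. The stated budget follows from $K=2\psi/\beta$ and $d\le\log_2|X|$.

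(2) Identifying a uniform element of $X$ takes at least $\log_2|X|$ binary queries in expectation, and a best response has nonnegative utility.

(3) Kahn and Saks~\cite{KS} proved that every finite partial order that is not total has elements $i,j$ such that the fraction of linear extensions placing $i$ before $j$ lies between $3/11$ and $8/11$. Fixing the answers to some comparisons leaves the set of linear extensions of a larger partial order. So $X$ is $3/11$-balanced, and we may take $K=4\psi$ in (1).
\end{proof}

\section{Omitted proofs from Section~\ref{sec:crowd}}\label{app:crowd}

Each slot is drawn with probability $1/L$. So the expected payment to a coalition $C$ is $9K$ times its number of slots, plus $K$ times the total score of its challenges. The first term does not depend on the play. The score of a challenge depends only on $x$ and on the history up to that challenge.

\begin{proof}[Proof of Lemma~\ref{lem:close}]
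Let $H$ be the event that the given history occurs, and fix $e$. Let $C$ follow its equilibrium strategy, except that when it is about to make the closing move of this history, it first observes $x(e)$. If $x(e)=y_\ell(e)$, it closes as planned. Otherwise it challenges $e$, observes nothing further, and closes at its next turn if it has one.

Outside $H$ nothing changes. On $H$, the scores of its earlier challenges stay the same. It gains one point exactly when $y_\ell(e)\ne x(e)$, whatever the other coalitions do afterward. Its expected utility rises by at least
\[
\Prob[H]\bigl(K\,\Prob[y_\ell(e)\ne x(e)\mid H]-\psi_e^C\bigr).
\]
In a Nash equilibrium this is at most $0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:abort}]
Let $R_j$ be the event that epoch $j$ begins, and let $R_{j+1}$ be the event that it is filled. In particular, $R_{J+1}$ is the event of an abort. Fix $j\le J$, and let $Z_C$ be the total score of the challenges made by $C$ in epochs $j,\dots,J$. This is $0$ outside $R_j$.

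Coalition $C$ can deviate by playing as before until epoch $j$ begins, and then observing nothing and closing at its first opportunity. This removes its later disutility and replaces $Z_C$ by $0$. The deviation is not profitable, so $\E[Z_C]\ge0$. Hence $Z=\sum_CZ_C$ satisfies $\E[Z]\ge0$.

By Lemma~\ref{lem:learn}, a filled epoch has total score less than $10d-30d=-20d$. At most one epoch begins without being filled, and its score is less than $10d$. Therefore
\[
Z\le10d\cdot\mathbf 1_{R_j}-20d\cdot\mathbf 1_{R_{j+1}} .
\]
Taking expectations gives $\Prob[R_{j+1}]\le\Prob[R_j]/2$. So $\Prob[R_{J+1}]\le2^{-J}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crowd}]
One slot is drawn and at most $10KL=300KdJ$ is paid, which gives (1). Item (2) is Lemma~\ref{lem:abort}. The output is a function of the public history, so averaging Lemma~\ref{lem:close} over the histories with a given output yields (3).

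For (4), a coalition can secure score $0$ and disutility $0$ by closing at its first turn. In equilibrium its expected disutility is therefore at most $K$ times its expected score. That score is at most its number of slots, which is at most $\lceil L/s\rceil$ per member.

For (5), a tournament that is not a total order contains a directed triangle. Every ranking disagrees with at least one edge of that triangle. By (3), each of the three edges is wrong with conditional probability less than $1/3$, a contradiction.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:noise}}\label{app:noise}

\begin{proof}[Proof of Lemma~\ref{lem:fat}]
Let $\gamma=\epsilon/4$. For a nonempty $V\subseteq X$ and a query $e$, let $a$ be the largest element of $\{x(e):x\in V\}$ such that
\[
\fat_\gamma(\{x\in V:x(e)\ge a\})=\fat_\gamma(V).
\]
The smallest element has this property, so $a$ exists. Let $V$ vote $u=a-\gamma$ on $e$.

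By the maximality of $a$, the set $\{x\in V:x(e)>u+\gamma\}$ has smaller dimension than $V$. So does $\{x\in V:x(e)\le u-\gamma\}$. Otherwise we could join a tree for this set and a tree for $\{x\in V:x(e)\ge a\}$ under the root $(e,u)$, and $V$ would $\gamma$-shatter a tree of depth $\fat_\gamma(V)+1$. Hence for both signs $\sigma$,
\begin{equation}\label{eq:fatdrop}
\fat_\gamma(\{x\in V:\sigma\cdot(x(e)-u)>\gamma\})<\fat_\gamma(V).
\end{equation}

Keep a weighted family as in Algorithm~\ref{alg:predict}, and let the forecast $y(e)$ be the smallest weighted median of the votes on $e$. On a challenge $(e,\sigma)$, split every set $V$ whose vote satisfies $\sigma\cdot(u-y(e))\le0$ into $V$ and
\[
V'=\{x\in V:\sigma\cdot(x(e)-y(e))>\gamma\}.
\]
Each copy receives a quarter of the weight, and empty sets are discarded.

The sets that split carry at least half of the weight, so the total weight after $T$ steps is at most $(3/4)^T$. Also, $V'$ is contained in the set on the left of~\eqref{eq:fatdrop}, so its dimension is smaller than that of $V$. Starting from $X$, follow $V'$ at splits on challenges that are valid for $x$, and follow $V$ at the other splits. The followed set always contains $x$ and splits at most $D+m$ times. Thus $4^{-(D+m)}\le(3/4)^T$, which gives $T<5(D+m)$.
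\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noisyagent}]
For a challenge $(e,\sigma)$ to the forecast $y$, call $\sigma\cdot(x(e)-y(e))$ its \emph{margin}. Define its \emph{value} as $11p-10$, where $p$ is the probability that it passes the principal's test given $x$. The expected payment is $10KL$ plus $K$ times the sum of the values, and each value lies in $[-10,1]$.

By Hoeffding's inequality, the principal's sample mean deviates from $x(e)$ by $\epsilon/8$ or more in a given direction with probability at most $\exp(-v\epsilon^2/32)<1/22$. It follows that:
\begin{itemize}
\item an invalid challenge, whose margin is at most $\epsilon/4$, has value less than $-9$;
\item a challenge with margin at least $\epsilon/2$ has value at least $1/2$.
\end{itemize}
A list therefore has total value at most $T-10m$. For $T=L=10D$, Lemma~\ref{lem:fat} gives $m>D$, so the total is negative. The empty list is better, and hence a best response leaves a slot empty.

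Condition on the agent's observations and on his list $\ell$. Fix $e$, and let $\rho$ be the conditional probability that $|y_\ell(e)-x(e)|>\epsilon$. Consider the following deviation. He draws $N$ fresh samples of $e$, with mean $\bar z$. If $|\bar z-y_\ell(e)|>3\epsilon/4$, he appends the challenge $(e,\operatorname{sign}(\bar z-y_\ell(e)))$.

Let $A$ be the event that $|\bar z-x(e)|<\epsilon/4$. It fails with probability at most $2\exp(-N\epsilon^2/8)\le\delta/42$. On $A$, any appended challenge has margin greater than $\epsilon/2$, and a challenge is appended whenever $|y_\ell(e)-x(e)|>\epsilon$. Outside $A$, the added value is at least $-10$. The deviation therefore gains at least
\[
K\left(\frac12\Bigl(\rho-\frac{\delta}{42}\Bigr)-\frac{10\delta}{42}\right)-\psi N
=K\Bigl(\frac\rho2-\frac\delta4\Bigr)-\frac{K\delta}4
=\frac K2(\rho-\delta).
\]
For a best response this is at most $0$, so $\rho\le\delta$.
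\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Let $F=\fat_\gamma(X)$, and fix a $\gamma$-shattered tree of depth $F$ with witnesses $x_b$. Draw a leaf $b\in\{0,1\}^F$ uniformly and let $x=x_b$. We describe an observer who gradually learns $b$. The observer keeps a node $\alpha$ on the path to $b$, initially the root, and a posterior $\nu$ supported on the leaves below $\alpha$. Until $\alpha$ is a leaf, the observer takes one of two steps.

\emph{Paid step.} Suppose that both children of $\alpha$ have probability greater than $\delta$ under $\nu$, and let $(e,u)$ be the label of $\alpha$. The values of $x(e)$ on the two sides are at least $2\gamma>2\epsilon$ apart. So any fixed forecast misses $x(e)$ by more than $\epsilon$ with probability greater than $\delta$.

An accurate best response for the prior $\nu$ must therefore draw a sample with positive probability. Whether it draws a first sample depends only on its own coins. Conditioning on this event gives a best response that always draws at least one sample. The observer runs this strategy with fresh samples and updates $\nu$ to the posterior $\nu'$.

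Let $N'$ be the number of samples drawn. The strategy has utility at most $\E[G(\nu')]-\psi\,\E[N']$. As a best response, it has utility at least $G(\nu)$. Hence
\begin{equation}\label{eq:paid}
\E[G(\nu')]-G(\nu)\ge\psi\,\E[N'].
\end{equation}

\emph{Free step.} Otherwise, the observer is told the next bit of $b$, moves to the corresponding child and updates $\nu$. This bit has conditional entropy at most $h(\delta)$. By the convexity of $G$, inequality~\eqref{eq:paid} holds with $N'=0$.

Sum~\eqref{eq:paid} over any finite number of steps and use $0\le G\le B$. By monotone convergence, the total number $N^*$ of samples satisfies
\[
\psi\,\E[N^*]\le B.
\]
Each paid step draws a sample, so almost surely the observer reaches a leaf, after exactly $F$ free steps.

Now condition on the coins of all the strategies, which are independent of $b$. The sequence of bits that the observer sees determines $b$, which has entropy $F$. Given the past, each sample has entropy at most $1$ and each revealed bit has entropy at most $h(\delta)$. The chain rule gives
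\[
F\le\E[N^*]+h(\delta)F .
\]
Therefore $B\ge\psi\,\E[N^*]\ge(1-h(\delta))\,\psi F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
The principal draws at most $v=\lceil100/\epsilon^2\rceil$ samples, all of one query, so (1) follows from Lemma~\ref{lem:noisyagent}. The budget is $11KL=440\,\psi ND/\delta$, which gives (2). Item (3) is Lemma~\ref{lem:entropy} with $\gamma=2\epsilon$.
\end{proof}

\end{document}
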